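\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hN}{\widehat N}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}

\begin{document}
\title[Generalized Hessians of optimal value functions]
{A direct proof of the generalized Hessian estimates for optimal value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Zemkoho's upper estimates for the generalized Hessian of the optimal
value function of a parametric nonlinear program. They were derived from
coderivative rules for compositions, Cartesian products and convex hulls. We
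obtain the central estimate by a single linearization: the graph of the
subdifferential is a smooth image of the graph of the multiplier map, and normal
vectors can be pulled back. This gives a sharper conclusion, without the
coderivative qualification condition or the Lipschitz continuity of the solution
map. The companion estimates follow from the same idea. In particular, the
qualification condition imposed to differentiate a convex hull forces that hull
to be a single point.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Aim of the paper}
Let $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^p$ be twice continuously
differentiable, with $n,m\ge1$. Our subject is the optimal value function
\begin{equation}\label{phi}
\varphi(x):=\min_y\{f(x,y)\mid y\in K(x)\},\qquad K(x):=\{y\mid g(x,y)\le0\}.
\end{equation}
We write $S(x)$ for the set of minimizers, and $s(x)$ for the minimizer when it
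is unique. With the Lagrangian $L(x,y,u):=f(x,y)+u^\top g(x,y)$, the multiplier
map is
\[
\Lambda(x,y):=\{u\ge0\mid\nabla_yL(x,y,u)=0,\ g(x,y)\le0,\ u^\top g(x,y)=0\}.
\]

The first order theory of $\varphi$ goes back to Danskin \cite{Dan} and to
Gauvin and Dubeau \cite{GD}, among others. When solutions and multipliers are
smooth in $x$, the Hessian of $\varphi$ can be found in Fiacco's book \cite{Fia}.
For the nonsmooth case, Zemkoho \cite{Z} estimated Mordukhovich's generalized
Hessian
\[
\partial^2\varphi(\bar x|v)(w):=D^*(\bar\partial\varphi)(\bar x|v)(w),
\qquad v\in\bar\partial\varphi(\bar x),\quad w\in\R^n,
\]
in terms of $S$ and $\Lambda$. Here $D^*$ is the limiting coderivative, and
$\bar\partial$ is the Clarke subdifferential, on which the proofs in \cite{Z} are
based. Our aim is to prove these estimates more simply.

\subsection{Summary of the results and outline}
The central result of \cite{Z} is its Theorem~4.3, which allows a moving feasible
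set and nonunique multipliers. It assumes that $\gph K$ is compact, that $f$ and
the $g_i$ are convex in $y$, and that $S=s$ is single-valued and Lipschitz near
$\bar x$. With $\bar y=s(\bar x)$, it also requires the Mangasarian--Fromovitz
constraint qualification (MFCQ) at $(\bar x,\bar y)$ and, for all
$u\in\Lambda(\bar x,\bar y)$,
\begin{equation}\label{QC}
\big[(a,b)\in D^*\Lambda(\bar x,\bar y|u)(0),\
-a\in\partial\langle b,s\rangle(\bar x)\big]\ \Longrightarrow\ (a,b)=0.
\end{equation}
The conclusion, with derivatives evaluated at $(\bar x,\bar y,u)$, is
\begin{multline}\label{Zest}
\partial^2\varphi(\bar x|v)(w)\subseteq
\bigcup_{u\in\Lambda(\bar x,\bar y)}\
\bigcup_{(\zeta_x,\zeta_y)\in D^*\Lambda(\bar x,\bar y|u)(\nabla_xg\,w)}\\
\Big[\nabla^2_{xx}L\,w+\zeta_x
+\partial\big\langle\zeta_y+\nabla^2_{xy}L\,w,\ s\big\rangle(\bar x)\Big].
\end{multline}
The proof in \cite{Z} factors $\bar\partial\varphi$ into three maps. It uses the
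chain rule to remove the smooth outer map $\nabla_xL$. A second chain rule and a
product rule then separate $s$ from $\Lambda$.

This separation can be avoided. In a convex problem, $u\in\Lambda(x,y)$ already
implies $y=s(x)$, a fact that \cite[Proposition~3.4]{Z} uses for another purpose.
Thus $\gph\bar\partial\varphi$ is locally the image of $\gph\Lambda$ itself under
$(x,y,u)\mapsto(x,\nabla_xL)$. Linearizing this map shows that every
$x^*\in\partial^2\varphi(\bar x|v)(w)$ satisfies
\begin{equation}\label{new}
\big(x^*-\nabla^2_{xx}L\,w,\ -\nabla^2_{xy}L\,w\big)
\in D^*\Lambda(\bar x,\bar y|u)(\nabla_xg\,w)
\end{equation}
for some $u\in\Lambda(\bar x,\bar y)$ with $\nabla_xL=v$. This gives
\eqref{Zest}, with last term $\partial\langle0,s\rangle(\bar x)=\{0\}$.

Section~\ref{tools} proves the two facts about normals that we use, and
Section~\ref{first} applies them to the graph of $\bar\partial\varphi$.
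Section~\ref{convex} treats Theorems~4.1 and~4.3 of \cite{Z}, and
Section~\ref{nonconvex} treats its Theorems~5.1--5.4. A reader interested only in
\eqref{Zest} needs Lemma~\ref{pull}, Section~\ref{first} up to
Proposition~\ref{basic}, and Theorem~\ref{main}. The only sensitivity results that
we quote are the classical first order ones in Theorem~\ref{classical}.

All assertions of these six theorems are recovered, with one exception. The
second assertion of \cite[Theorem~4.1]{Z} is false as printed
(Example~\ref{counter}). We prove it under the qualification condition that the
argument in \cite{Z} invokes.

\section{Notation and tools}\label{tools}
A vector $\xi$ is a \emph{regular normal} to a set $C$ at $z\in C$, written
$\xi\in\hN_C(z)$, if $\langle\xi,z'-z\rangle\le o(|z'-z|)$ for $z'\in C$. The cone
$N_C(z)$ consists of the limits of vectors $\xi^k\in\hN_C(z^k)$ with $z^k\to z$ in
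$C$. The coderivative of a map $\Phi$ and the limiting subdifferential of a
function $\psi$ are
\begin{align*}
D^*\Phi(x|v)(w)&:=\{x^*\mid(x^*,-w)\in N_{\gph\Phi}(x,v)\},\\
\partial\psi(x)&:=\{\xi\mid(\xi,-1)\in N_{\operatorname{epi}\psi}(x,\psi(x))\}.
\end{align*}
For locally Lipschitz $\psi$, the set $\partial\psi(x)$ is nonempty and
$\bar\partial\psi(x)=\co\partial\psi(x)$. For a locally Lipschitz map $\sigma$, the
scalarization identity $D^*\sigma(x|\sigma(x))(b)=\partial\langle b,\sigma\rangle(x)$
holds \cite[Proposition~9.24]{RW}. It is needed only for the results of
Section~\ref{nonconvex}. The matrix $\nabla^2_{xy}L$ is $m\times n$, with transpose
$\nabla^2_{yx}L$.

The first lemma is the familiar rule for normals to an image; see
\cite[Theorem~6.43]{RW} and \cite[Theorem~3.1]{BM}.

\begin{lem}\label{pull}
Let $h$ be continuously differentiable, with $h(x,z)\in\Phi(x)$ whenever
$(x,z)\in C$ and $x$ is near $\bar x$. Suppose that each sequence
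$(x^k,v^k)\to(\bar x,v)$ in $\gph\Phi$ has a subsequence along which
$v^k=h(x^k,z^k)$, where $(x^k,z^k)\in C$ converges to a point of $C$. Then for each
$x^*\in D^*\Phi(\bar x|v)(w)$ there is $(\bar x,z)\in C$ with
\[
h(\bar x,z)=v,\qquad(x^*,0)-\nabla h(\bar x,z)^\top w\in N_C(\bar x,z).
\]
\end{lem}

\begin{proof}
Take regular normals $(x^{*k},-w^k)\to(x^*,-w)$ to $\gph\Phi$ at points
$(x^k,v^k)\to(\bar x,v)$, and choose $z^k\to z$ as in the hypothesis. Since $h$ is
locally Lipschitz, for large $k$ and for $(x',z')\in C$ near $(x^k,z^k)$ we have
\[
\langle x^{*k},x'-x^k\rangle-\langle w^k,h(x',z')-h(x^k,z^k)\rangle
\le o\big(|(x',z')-(x^k,z^k)|\big).
\]
Linearizing $h$ gives $(x^{*k},0)-\nabla h(x^k,z^k)^\top w^k\in\hN_C(x^k,z^k)$.
Let $k\to\infty$.
\end{proof}

The second lemma plays no part in \eqref{Zest} or \eqref{new}. It serves to
express normals through the problem data or a Lipschitz multiplier function. It is
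the multiplier rule \cite[Theorem~6.14]{RW}, and we include the standard penalty
proof.

\begin{lem}\label{mult}
Let $F$ be continuously differentiable and $\bar z\in C:=A\cap F^{-1}(B)$, where
$A$ and $B$ are closed near $\bar z$ and $F(\bar z)$, respectively. Suppose that
$b=0$ is the only $b\in N_B(F(\bar z))$ with
$-\nabla F(\bar z)^\top b\in N_A(\bar z)$. Then
\[
N_C(\bar z)\subseteq N_A(\bar z)+\nabla F(\bar z)^\top N_B(F(\bar z)).
\]
\end{lem}

\begin{proof}
We may take $A$ and $B$ closed. Let $\xi\in\hN_C(z^0)$ and $\varepsilon>0$. For a
small closed ball $W$ about $z^0$, the function
$-\langle\xi,z\rangle+\varepsilon|z-z^0|$ has $z^0$ as its only minimizer on
$C\cap W$. Let $(z^j,t^j)$ minimize
\[
-\langle\xi,z\rangle+\varepsilon\sqrt{|z-z^0|^2+1/j}+\tfrac j2|F(z)-t|^2
\quad\text{over }(A\cap W)\times B.
\]
Comparison with $(z^0,F(z^0))$ shows that $F(z^j)-t^j\to0$, and that every cluster
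point of $(z^j)$ minimizes the first function on $C\cap W$. So $z^j\to z^0$. For
large $j$, minimality in $t$ and in $z$ gives a vector $e^j$ with
$|e^j|\le\varepsilon$ and
\[
b^j:=j(F(z^j)-t^j)\in\hN_B(t^j),\qquad
\xi-e^j-\nabla F(z^j)^\top b^j\in\hN_A(z^j).
\]
Now let $\xi\in N_C(\bar z)$. Apply this construction to regular normals
approximating $\xi$, with $\varepsilon\to0$. We obtain
$(z^k,t^k,\xi^k)\to(\bar z,F(\bar z),\xi)$ and $b^k\in\hN_B(t^k)$ with
$\xi^k-\nabla F(z^k)^\top b^k\in\hN_A(z^k)$. If $(b^k)$ were unbounded, dividing by
$|b^k|$ and taking a limit would contradict the hypothesis. A cluster point of
$(b^k)$ therefore gives the inclusion.
\end{proof}

\section{On the subdifferential of $\varphi$ and its graph}\label{first}
The MFCQ holds at a feasible point $(x,y)$ if $u=0$ is the only $u\ge0$ with
$\nabla_yg(x,y)^\top u=0$ and $u^\top g(x,y)=0$. The stronger LICQ holds if the
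gradients $\nabla_yg_i(x,y)$ of the active constraints are linearly independent. We
consider an unperturbed and a perturbed setting.
\begin{itemize}
\item[(U)] The function $g$ is independent of $x$, and $Y:=K(x)$ is nonempty and
compact. Put $Z:=\gph S$ and $h:=\nabla_xf$.
\item[(P)] For $x$ near $\bar x$, the sets $K(x)$ are nonempty and uniformly
bounded. The MFCQ holds at $(\bar x,y)$ for all $y\in S(\bar x)$. Put
\[
Z:=\{(x,y,u)\mid y\in S(x),\ u\in\Lambda(x,y)\},\qquad h:=\nabla_xL.
\]
\end{itemize}
The first requirement in (P) is all that we retain of the assumptions in \cite{Z}
that solutions exist and $\gph K$ is compact. In both settings, let
\[
G(x):=\{h(x,z)\mid(x,z)\in Z\}.
\]
The next theorem is due to Danskin, in the form of \cite[Theorem~2.1]{Cla}, for (U),
and to Gauvin and Dubeau \cite{GD} for (P).

\begin{thm}\label{classical}
Under \textup{(U)}, $\varphi$ is locally Lipschitz and
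$\bar\partial\varphi(x)=\co G(x)$ for all $x$. Under \textup{(P)}, $\varphi$ is
Lipschitz near $\bar x$ and $\bar\partial\varphi(\bar x)\subseteq\co G(\bar x)$.
\end{thm}

Recall that $\Lambda$ is nonempty at minimizers satisfying the MFCQ. Moreover, if
the MFCQ holds at a point, then it holds at nearby feasible points and $\Lambda$ is
uniformly bounded there. Otherwise, normalizing the offending vectors $u$ and taking
a limit would contradict the MFCQ.

Since $\varphi$ is continuous near $\bar x$, the part of
$\gph S=\{g\le0,\ f=\varphi\}$ over a small closed ball $V$ about $\bar x$ is
compact. By shrinking $V$, we can place this part in any given neighborhood of
$\{\bar x\}\times S(\bar x)$. In particular, (P) persists near $\bar x$, with
uniformly bounded multipliers. So, in both settings,
\begin{equation}\label{compact}
\{(x,z)\in Z\mid x\in V\}\text{ is compact},\qquad
\emptyset\ne\bar\partial\varphi(x)\subseteq\co G(x)\quad(x\in V).
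\end{equation}

From now on, we fix $v\in\bar\partial\varphi(\bar x)$, $w\in\R^n$ and an arbitrary
$x^*\in\partial^2\varphi(\bar x|v)(w)$. Derivatives without arguments are taken at
the point $(\bar x,y)$ or $(\bar x,y,u)$ under discussion.

\begin{prop}\label{basic}
Suppose that $\bar\partial\varphi=G$ near $\bar x$. Under \textup{(U)}, there is
$y\in S(\bar x)$ with
\begin{equation}\label{EU}
\nabla_xf=v,\qquad x^*\in\nabla^2_{xx}f\,w+D^*S(\bar x|y)(\nabla^2_{xy}f\,w).
\end{equation}
Under \textup{(P)}, there is $(\bar x,y,u)\in Z$ with
\begin{equation}\label{EP}
\nabla_xL=v,\qquad
\big(x^*-\nabla^2_{xx}L\,w,\ -\nabla^2_{xy}L\,w,\ -\nabla_xg\,w\big)
\in N_Z(\bar x,y,u).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{compact}, Lemma~\ref{pull} applies with $\Phi=\bar\partial\varphi$ and
$C=Z$.
\end{proof}

We next record two ways to make such normals explicit. For
$(\bar x,y,u)\in\gph\Lambda$, put
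\[
T(a,c):=\big(\nabla^2_{yx}L\,a+\nabla_xg^\top c,\
\nabla^2_{yy}L\,a+\nabla_yg^\top c\big),\qquad(a,c)\in\R^m\times\R^p.
\]
As in \cite{Z}, let $\mho(u^*)$ be the set of $(a,c)$ such that, with
$d:=u^*+\nabla_yg\,a$,
\[
\begin{cases}
d_i=0&\text{if }u_i>0,\\
c_i=0&\text{if }g_i(\bar x,y)<0,\\
c_id_i=0\ \text{ or }\ c_i,d_i>0&\text{if }u_i=g_i(\bar x,y)=0.
\end{cases}
\]
The qualification condition of \cite[Proposition~3.2]{Z} reads
\begin{equation}\label{CQ}
\big[(a,c)\in\mho(0),\ T(a,c)=0\big]\ \Longrightarrow\ (a,c)=0.
\end{equation}
We call $\lambda$ a \emph{Lipschitz multiplier function at} $y\in S(\bar x)$ if it
is Lipschitz near $(\bar x,y)$ and $\Lambda=\{\lambda\}$ at the nearby points of
$\gph S$. This covers the assumption in \cite{Z} that $\Lambda$ is single-valued and
Lipschitz around $(\bar x,y)$.

\begin{prop}\label{explicit}
\textup{(i)} If \eqref{CQ} holds, then
$D^*\Lambda(\bar x,y|u)(u^*)\subseteq T(\mho(u^*))$ for all $u^*$.

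\textup{(ii)} Under \textup{(P)}, if $\lambda$ is a Lipschitz multiplier function
at $y$, then \eqref{EP} implies
\begin{equation}\label{EL}
\begin{gathered}
x^*\in\nabla^2_{xx}L\,w+\zeta_x+D^*S(\bar x|y)\big(\zeta_y+\nabla^2_{xy}L\,w\big)\\
\text{for some }(\zeta_x,\zeta_y)\in
\partial\langle\nabla_xg\,w,\lambda\rangle(\bar x,y).
\end{gathered}
\end{equation}
\end{prop}

\begin{proof}
(i) We have $\gph\Lambda=F^{-1}(\{0\}\times\Theta^p)$, where
$F:=(\nabla_yL,(u_i,g_i)_{i=1}^p)$ and
$\Theta:=(\R_+\times\{0\})\cup(\{0\}\times\R_-)$. Away from the origin, the normal
cone to $\Theta$ is the perpendicular axis. At the origin, it is the union of both
axes and $\R_-\times\R_+$. Also,
\[
\nabla F^\top\big(a,(-d_i,c_i)_{i=1}^p\big)=\big(T(a,c),\ \nabla_yg\,a-d\big).
\]
So Lemma~\ref{mult}, with $A$ the whole space, has hypothesis \eqref{CQ} and the
stated conclusion.

(ii) Locally, $Z=\gph\lambda\cap F^{-1}(\gph S)$ with $F(x,y,u):=(x,y)$.
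Lemma~\ref{mult} applies because $D^*\lambda(\bar x,y|u)(0)=\{0\}$. It writes the
normal in \eqref{EP} as $(\zeta_x,\zeta_y,-\nabla_xg\,w)+(b_x,b_y,0)$, where the
first vector is normal to $\gph\lambda$ and $b_x\in D^*S(\bar x|y)(-b_y)$. This is
\eqref{EL}.
\end{proof}

\section{Generalized Hessian estimates with convexity}\label{convex}

\subsection{Unperturbed feasible set}
The first part of the next theorem is the first assertion of
\cite[Theorem~4.1]{Z}, without its hypothesis that $f$ is concave in $x$. For the
identity $\bar\partial\varphi=G$ in the concave-convex case, see \cite{BR}.

\begin{thm}\label{fixed}
Assume \textup{(U)}, with $Y$ convex and $f$ convex in $y$.
\begin{itemize}
\item[(i)] There is $y\in S(\bar x)$ satisfying \eqref{EU}.
\item[(ii)] Suppose that, at every $y\in S(\bar x)$ with $\nabla_xf=v$, the MFCQ
holds and \eqref{CQ} holds for all $u\in\Lambda(\bar x,y)$. Then, for some such
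$(y,u)$ and some $(a,c)\in\mho(0)$,
\begin{equation}\label{data}
x^*=\nabla^2_{xx}f\,w+\nabla^2_{yx}f\,a,\qquad
0=\nabla^2_{xy}f\,w+\nabla^2_{yy}L\,a+\nabla g(y)^\top c.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $y^0,y^1\in S(x)$ and $t\in[0,1]$. Then $y^t:=(1-t)y^0+ty^1\in S(x)$. The
function $(1-t)f(\cdot,y^0)+tf(\cdot,y^1)-f(\cdot,y^t)$ is nonnegative and vanishes
at $x$, so its gradient vanishes there. Hence $G(x)$ is convex. Thus
$\bar\partial\varphi=G$, and Proposition~\ref{basic} applies.

(ii) If $u\in\Lambda(x,y)$ and $y'\in Y$, then $u^\top g$ is nonpositive on the
segment $[y,y']$ and zero at $y$. So
$\langle\nabla_yf(x,y),y'-y\rangle=-u^\top\nabla g(y)(y'-y)\ge0$. This gives
$y\in S(x)$ and $\nabla_xf(x,y)\in\bar\partial\varphi(x)$.

Next, let $(x^k,v^k)\to(\bar x,v)$ in $\gph\bar\partial\varphi$, and write
$v^k=\nabla_xf(x^k,y^k)$ with $y^k\in S(x^k)$. Along a subsequence,
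$y^k\to y\in S(\bar x)$ with $\nabla_xf=v$. The MFCQ at $y$ supplies bounded
multipliers $u^k\in\Lambda(x^k,y^k)$ for large $k$. Hence Lemma~\ref{pull} applies
to $h=\nabla_xf$ on the closed set $C=\gph\Lambda$. For some $(y,u)$ as in the
statement, it gives
$(x^*-\nabla^2_{xx}f\,w,-\nabla^2_{xy}f\,w)\in D^*\Lambda(\bar x,y|u)(0)$. Now use
Proposition~\ref{explicit}(i).
\end{proof}

Under (U), condition \eqref{CQ} holds if $\nabla^2_{yx}f$ has rank $m$ and the LICQ
holds. In \cite[Theorem~4.1]{Z}, it is inferred from full rank with only the MFCQ
assumed. Those hypotheses do not imply \eqref{data}, as we now show. Related
estimates under additional conditions are given in \cite{MO,GO}, and tangent
parabolic constraints like ours occur in the examples of \cite{GM}.

\begin{example}\label{counter}
Let $n=m=3$, $f(x,y)=x^\top y$ and $g(y)=(y_1^2-y_3,\ y_2^2-y_3,\ y_3-1)$. The set
$Y$ is compact and convex, Slater's condition gives the MFCQ, and
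$\nabla^2_{yx}f=I$. At $\bar x=(0,0,1)$ we have $S(\bar x)=\{0\}$ and $v=0$. Near
$\bar x$,
\[
\varphi(x)=\min_{0\le t\le1}\big[x_3t^2-(|x_1|+|x_2|)t\big]
=-\frac{(|x_1|+|x_2|)^2}{4x_3}.
\]
Take $w=(1,-1,0)$. Where $x_1,x_2>0$, we have $\nabla^2\varphi(x)w=0$. Letting
$x\to\bar x$ gives $0\in\partial^2\varphi(\bar x|0)(w)$. For $x^*=0$, however,
\eqref{data} requires $a=0$ and $w=-\nabla g(0)^\top c$. This is impossible, since
every $\nabla g_i(0)$ is a multiple of $(0,0,1)$.
\end{example}

\subsection{Single-valued solution map}
We come to the main theorem.

\begin{thm}\label{main}
Assume \textup{(P)}. Let $f$ and the $g_i$ be convex in $y$, and let $S=s$ be
single-valued near $\bar x$, with $\bar y=s(\bar x)$. Then \eqref{new} holds for
some $u\in\Lambda(\bar x,\bar y)$ with $\nabla_xL=v$. In particular, \eqref{Zest}
holds. If \eqref{CQ} holds for this $u$, then
\begin{equation}\label{newdata}
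\big(x^*-\nabla^2_{xx}L\,w,\ -\nabla^2_{xy}L\,w\big)=T(a,c)
\quad\text{for some }(a,c)\in\mho(\nabla_xg\,w).
\end{equation}
\end{thm}

\begin{proof}
If $u\in\Lambda(x,y)$, then $y$ minimizes the convex function $L(x,\cdot,u)$. This
function equals $f(x,y)$ at $y$ and is at most $f(x,\cdot)$ on $K(x)$. Hence
$y\in S(x)$ and $L(x,\cdot,u)\ge\varphi(x)$. In particular,
\[
Z=\gph\Lambda.
\]
By \eqref{compact}, $s$ is continuous near $\bar x$. For $x$ near $\bar x$ and
$u\in\Lambda(x,s(x))$, we therefore have
\begin{align*}
\varphi(x')-\varphi(x)&\ge L(x',s(x'),u)-L(x,s(x'),u)\\
&=\langle\nabla_xL(x,s(x),u),x'-x\rangle+o(|x'-x|).
\end{align*}
Thus $G(x)\subseteq\partial\varphi(x)\subseteq\bar\partial\varphi(x)\subseteq\co G(x)$.
These sets coincide, since $G(x)$ is an affine image of the convex set
$\Lambda(x,s(x))$. Proposition~\ref{basic} now gives \eqref{EP}, which is
\eqref{new} because $Z=\gph\Lambda$. Taking the vector in \eqref{new} as
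$(\zeta_x,\zeta_y)$ gives \eqref{Zest}, and Proposition~\ref{explicit}(i) gives
\eqref{newdata}.
\end{proof}

This also proves the second part of \cite[Theorem~4.3]{Z}. That part assumes
\eqref{CQ} and $T(\mho(0))=\{0\}$ for all $u\in\Lambda(\bar x,\bar y)$. It asserts
\eqref{QC}, which is then immediate from Proposition~\ref{explicit}(i). It also
asserts \eqref{Zest} with $(\zeta_x,\zeta_y)$ ranging over
$T(\mho(\nabla_xg\,w))$, which follows from \eqref{newdata}.

\begin{rem}
Removing \eqref{QC} matters, because it always fails for some $u$ when $s$ is
Lipschitz in Theorem~\ref{main}. By Rademacher's theorem and \eqref{compact}, there
are $x^k\to\bar x$ and $u^k\in\Lambda(x^k,s(x^k))$ with $\nabla s(x^k)\to J$ and
$u^k\to u$. Since $y=s(x)$ locally on $\gph\Lambda$, the vector
$(-\nabla s(x^k)^\top b,b,0)$ is a regular normal to $\gph\Lambda$ at
$(x^k,s(x^k),u^k)$, for every $b$. In the limit,
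$(-J^\top b,b)\in D^*\Lambda(\bar x,\bar y|u)(0)$ and
$J^\top b\in\partial\langle b,s\rangle(\bar x)$. Any $b\ne0$ violates \eqref{QC}.
\end{rem}

\section{Generalized Hessian estimates without convexity}\label{nonconvex}
If $G$ is single-valued near $\bar x$, then \eqref{compact} gives
$\partial\varphi=\bar\partial\varphi=G$ there, and Proposition~\ref{basic} applies.
We show that this is the case in each of Theorems~5.1--5.4 of \cite{Z}.

\subsection{Single-valued solution and multiplier maps}
The next statement contains \cite[Theorems~5.1 and~5.2]{Z}, where
$D^*S(\bar x|y)(b)$ is written as $\partial\langle b,s\rangle(\bar x)$.

\begin{thm}\label{single}
Let $S=s$ be single-valued and Lipschitz near $\bar x$, and put $y=s(\bar x)$.
\begin{itemize}
\item[(i)] If $g$ is independent of $x$, then \eqref{EU} holds.
\item[(ii)] If \textup{(P)} holds and $\lambda$ is a Lipschitz multiplier function
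at $y$, then \eqref{EL} holds with $u=\lambda(\bar x,y)$.
\end{itemize}
\end{thm}

\begin{proof}
In (i), intersecting the feasible set with a large closed ball changes neither
$\varphi$ nor $S$ near $\bar x$, so we may assume (U). In both cases $G$ is
single-valued near $\bar x$. Apply Proposition~\ref{basic} and, for (ii),
Proposition~\ref{explicit}(ii).
\end{proof}

\subsection{Set-valued solution map}
Here we assume either (U), or (P) with the LICQ at all $(x,y)\in\gph S$ with $x$
near $\bar x$. For such $(x,y)$, let $H(x,y):=\nabla_xf(x,y)$ in the first case. In
the second case, let $H(x,y):=\nabla_xL(x,y,u)$, where $u$ is the unique multiplier.
Thus $G(x)=H(x,S(x))$.

Let $\Gamma$ be the set of tuples $(\alpha_j,y^j)_{j=1}^{n+1}$ with
\[
\alpha_j\ge0,\qquad y^j\in S(\bar x),\qquad\sum_j\alpha_j=1,\qquad
\sum_j\alpha_jH(\bar x,y^j)=v.
\]
As in \cite{Z}, zero weights and repeated points are allowed. Theorems~5.3 and~5.4
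of \cite{Z} assume that every tuple in $\Gamma$ satisfies
\begin{equation}\label{QS}
\Big[e^j\in D^*S(\bar x|y^j)(0)\text{ for all }j,\ \ \sum_je^j=0\Big]
\ \Longrightarrow\ e^1=\dots=e^{n+1}=0.
\end{equation}
They also let each $y^j$ vary among the solutions with the same value of $H$, which
only produces other tuples in $\Gamma$. They conclude that, for some tuple in
$\Gamma$, the vector $x^*$ lies in a sum of $n+1$ sets. The $j$th set is the
right-hand side of the inclusion in \eqref{EU} or \eqref{EL}, respectively, with
$(y,w)$ replaced by $(y^j,\alpha_jw)$. A summand of weight zero contains $0$, so both
conclusions follow from the next theorem by taking $\alpha=(1,0,\dots,0)$ and all
$y^j=y$.

\begin{thm}\label{collapse}
If \eqref{QS} holds for every tuple in $\Gamma$, then $G$ is single-valued near
$\bar x$. Under \textup{(U)}, some $y\in S(\bar x)$ therefore satisfies \eqref{EU}.
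Under \textup{(P)} with the LICQ, suppose also that there is a Lipschitz multiplier
function at each $y\in S(\bar x)$ with $H(\bar x,y)=v$. Then some such $y$ satisfies
\eqref{EL}.
\end{thm}

\begin{proof}
We first show that, for $x$ near $\bar x$ and $y^1,y^2\in S(x)$,
\begin{equation}\label{jump}
\big(H(x,y^1)-H(x,y^2),\ 0\big)\in\hN_{\gph S}(x,y^1).
\end{equation}
Let $(x',y')\to(x,y^1)$ in $\gph S$. Under (U), it suffices to expand both ends of
\[
f(x',y')-f(x,y')\le\varphi(x')-\varphi(x)\le f(x',y^2)-f(x,y^2)
\]
to first order. Under (P), let $u^1,u^2$ be the multipliers at $y^1,y^2$. By the LICQ
and the implicit function theorem, there is a $C^1$ map $\sigma$ near $x$, with
$\sigma(x)=y^2$ and $\sigma(x')\in K(x')$, along which the constraints active at
$(x,y^2)$ stay active. Hence
\[
L(x',y',u^1)\le\varphi(x')\le f(x',\sigma(x'))=L(x',\sigma(x'),u^2).
\]
We have $L(x,y^i,u^i)=\varphi(x)$ and $\nabla_yL(x,y^i,u^i)=0$ for $i=1,2$. Expanding
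both ends again gives \eqref{jump}.

By \eqref{compact} and Carath\'eodory's theorem, $\Gamma$ contains a tuple. If two of
its points had different values of $H$, then \eqref{jump}, used in both orders, would
give opposite nonzero vectors violating \eqref{QS}. So some $y^0\in S(\bar x)$ has
$H(\bar x,y^0)=v$. Any other $y\in S(\bar x)$ can join $y^0$ in a tuple, with weight
zero. The same argument then gives $H(\bar x,y)=v$. Consequently, any two points of
$S(\bar x)$, distinct or not, occur together in a tuple of $\Gamma$.

Suppose now that $x^k\to\bar x$ and $y^{1k},y^{2k}\in S(x^k)$ satisfy
$d^k:=H(x^k,y^{1k})-H(x^k,y^{2k})\ne0$. Along a subsequence,
$y^{ik}\to y^i\in S(\bar x)$ and $d^k/|d^k|\to e\ne0$. By \eqref{jump},
\[
e\in D^*S(\bar x|y^1)(0),\qquad-e\in D^*S(\bar x|y^2)(0),
\]
contrary to \eqref{QS}. So $G$ is single-valued near $\bar x$.
Propositions~\ref{basic} and~\ref{explicit}(ii) finish the proof.
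\end{proof}

\section{Final discussion}
In every case above, the subdifferential equals $G$ near $\bar x$, and the estimate
comes from pulling a normal back along a smooth map. In Theorems~\ref{main},
\ref{single} and~\ref{collapse}, we also found $\partial\varphi=\bar\partial\varphi$
near $\bar x$. These theorems therefore remain true if the generalized Hessian is
defined through the limiting subdifferential.

Two limitations remain. First, the results are upper estimates, since a normal to
$Z$ of the form \eqref{EP} need not come from a normal to the image of $Z$. Second,
Theorem~\ref{collapse} shows that \eqref{QS} excludes kinks of $\varphi$ near
$\bar x$. An estimate that covers kinks caused by competing minimizers of a nonconvex
problem will need a different hypothesis.

\end{document}
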